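\documentclass[11pt,envcountsame,a4paper]{llncs}
\usepackage[UKenglish]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd,booktabs}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\all}{{\boxast}}
\newcommand{\BoxF}{\Box_{\mathrm F}}
\newcommand{\BoxP}{\Box_{\mathrm P}}
\newcommand{\HORN}{\mathsf{HORN}}
\newcommand{\KROM}{\mathsf{KROM}}
\newcommand{\IMP}{\mathsf{IMP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\paraNP}{\mathsf{paraNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Eval}[2]{\mathsf{Eval}^{#1}(#2)}
\newcommand{\Detect}[2]{\mathsf{Detect}^{#1}(#2)}

\title{Dichotomies for Strong Backdoors\\ in Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
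\institute{}

\begin{document}
\maketitle

\begin{abstract}
Strong backdoors for linear temporal logic have been studied for three operators and two classes of clauses. We classify backdoor evaluation for every finite set of operators that are definable in monadic second-order logic over the integers and include \emph{always}. The target may be any class of clauses that is specified by numbers of negative and positive literals, is closed under subclauses, and contains the implications. Evaluation is in FPT if the clauses are Horn and the operators satisfy an explicit, decidable periodicity condition, and it is paraNP-hard in all other cases. The algorithm allows the backdoor variables to occur under further definable operators, such as \emph{next} and \emph{until}. A second dichotomy covers arbitrary flows of time: in every decidable tense logic with \emph{always}, evaluation of Horn backdoors is in FPT if the logic is locally finite, and paraNP-hard otherwise. Under the Exponential Time Hypothesis, a double-exponential dependence on the backdoor size is necessary even for \emph{always} alone.
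\end{abstract}

\section{Introduction}

Linear temporal logic (LTL) is a standard language for specifying how systems behave over time. Its formulas can be put into a clausal normal form \cite{Fisher}, which opens the logic to methods from propositional satisfiability. Its set of operators is not fixed once and for all. Wolper \cite{Wolper} added operators defined by grammars, and Gastin and Kuske \cite{GK} considered all operators definable in monadic second-order logic (MSO). We call the latter \emph{regular}. They include every operator that can be defined by an LTL formula.

Satisfiability for LTL is $\PSPACE$-complete \cite{SC}, and much work has gone into finding easier fragments. Bauland et al.\ \cite{BSSSV} restricted the Boolean connectives, and Artale et al.\ \cite{AKRZ} restricted the shape of the clauses; see \cite{BCGM} for a survey of fragments given by connectives. Lück and Meier \cite{LM} showed that the usual structural parameters leave most fragments intractable.

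Backdoors \cite{WGS,GS} aim to extend the tractability of a fragment to the formulas close to it. A strong backdoor is a set of variables such that each of its assignments moves the formula into the fragment. In propositional logic, a backdoor of size $k$ is evaluated by trying $2^k$ assignments. In temporal logic this fails, because a variable takes a new value at every moment. Meier, Ordyniak, Ramanujan, and Schindler \cite{MORS} introduced backdoors for LTL and found that evaluation is the real difficulty. It is fixed-parameter tractable for Horn clauses with the operator \emph{always} ($\all$). It is $\paraNP$-complete for Krom clauses with $\all$, and for Horn clauses with \emph{always in the future} ($\BoxF$) and \emph{always in the past} ($\BoxP$). They asked what happens for other operators. Backdoors for another $\PSPACE$-complete problem, quantified Boolean formulas, have recently been studied by Eriksson et al.\ \cite{ELOOPR}.

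In this paper we determine which fragments can serve as targets of backdoors. Our first result (Theorem~\ref{thm:main}) covers all finite sets of regular operators that contain $\all$. It covers all subclause-closed classes of clauses that are given by numbers of negative and positive literals and contain the implications. As in \cite{MORS}, operators may occur with either sign. Evaluation is in $\FPT$ if the clauses are Horn and the operators are \emph{tame}, and it is $\paraNP$-hard otherwise. Tameness is explicit and decidable. Examples are \emph{eventually always} and \emph{at every even distance}. The input may use any regular operators, so the algorithm applies to full LTL. The boundary is delicate: \emph{at every moment except possibly the next one} is tame, and so is its mirror image, but the two together are not.

Our second result (Theorem~\ref{thm:tense}) drops all assumptions on the flow of time. It concerns tense logics with $\all$, that is, logics whose operators are boxes that come with their converses. If such a logic is locally finite and decidable, then evaluation of Horn backdoors is in $\FPT$. If it is not locally finite, then evaluation is $\paraNP$-hard. The same reduction shows that the double-exponential running time in \cite{MORS} is necessary under the Exponential Time Hypothesis.

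Our algorithms generalise the reduction to propositional Horn formulas in \cite{MORS}. They also use the classical argument that Horn formulas are preserved by reduced products \cite{CK}. The first hardness gadget follows the pattern of Schaefer's theorem \cite{Schaefer}. The reduction for tense logics runs partition refinement \cite{KS} inside a formula, building on the description of local finiteness by partitions \cite{SS}. For particular modal logics, a related contrast is known when the total number of variables is bounded \cite{Halpern}.

\section{Preliminaries}

\paragraph{Parameterised Complexity.}
A problem with parameter $k$ is in $\FPT$ if instances of size $n$ can be solved in time $f(k)\cdot n^{O(1)}$ for a computable $f$. A problem that is $\NP$-hard for bounded $k$ is $\paraNP$-hard, and then it is not in $\FPT$ unless $\mathsf P=\NP$. The Exponential Time Hypothesis (ETH) \cite{IP} implies that 3SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

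\paragraph{Temporal Logic.}
A \emph{logic} consists of a finite set $\cA$ of operators of positive arity and a class of frames. A \emph{frame} is a non-empty set $W$ of worlds with a function $O\colon(2^W)^r\to2^W$ for each $r$-ary $O\in\cA$. We always assume $\all\in\cA$, where $\all W=W$ and $\all Y=\emptyset$ for $Y\neq W$. An operator is \emph{distributive} if in every frame
\[
O(Y_1\cap Z_1,\dots,Y_r\cap Z_r)=O(Y_1,\dots,Y_r)\cap O(Z_1,\dots,Z_r).
\]

A \emph{temporal literal} is a variable or an expression $O(x_1,\dots,x_r)$ with variables $x_i$. A \emph{clause of type $(n,p)$} has the form
\[
\lnot\lambda_1\lor\dots\lor\lnot\lambda_n\lor\lambda_{n+1}\lor\dots\lor\lambda_{n+p}
\]
with distinct temporal literals $\lambda_i$. Following \cite{AKRZ,MORS}, a \emph{formula} has the form $\phi=\Psi\land\all\Phi$, where $\Psi$ is a conjunction of variables and $\Phi$ is a conjunction of clauses. An interpretation chooses a frame and gives each variable a set of worlds, with which we identify the variable. It is a \emph{model} if $\Phi$ holds at every world and $\Psi$ holds at some world. Nested formulas with arbitrary Boolean connectives can be put into this form by naming their subformulas.

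A \emph{clause class} is a downward closed set of types. Table~\ref{tab:classes} gives examples.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l}\toprule
class & description & types $(n,p)$\\\midrule
$\IMP$ & implications and unit clauses & $n\le1$, $p\le1$\\
$\HORN$ & Horn clauses & $p\le1$\\
dual $\HORN$ & dual Horn clauses & $n\le1$\\
$\KROM$ & at most two literals & $n+p\le2$\\\bottomrule
\end{tabular}
\medskip
\caption{Some clause classes. All of them contain $\IMP$.}\label{tab:classes}
\end{table}

\paragraph{Regular Operators.}
An operator on $\Z$ is \emph{regular} if the relation $t\in O(Y_1,\dots,Y_r)$ is defined by an MSO formula over $(\Z,<)$. Regular operators commute with translations. A \emph{regular logic} has the single frame $\Z$, whose worlds we call \emph{moments}, and only regular operators. A set $E\subseteq\Z$ is \emph{$m$-periodic} if $E+m=E$, and \emph{periodic} if this holds for some $m\ge1$.

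We use the following results of Büchi \cite{Buchi,Thomas}, which transfer from $\N$ to $\Z$ by folding the line at $0$.
\begin{itemize}
\item The MSO theory of $(\Z,<,0)$ is decidable. Hence satisfiability is decidable in every regular logic.
\item A definable subset of $\Z$ agrees with one periodic set sufficiently far to the right and with another sufficiently far to the left. Such a description can be computed.
\item A definable family of subsets of $\N$ is recognised by a Büchi automaton. Two such families are equal if they have the same ultimately periodic members.
\end{itemize}

\section{Strong backdoors for arbitrary operators}

Fix a logic with operators $\cA$, a clause class $\cC$, and a set $\cO$ with $\all\in\cO\subseteq\cA$. The input may use all of $\cA$, while the target fragment uses only $\cO$. A temporal literal is \emph{over $X$} if all its variables lie in $X$. For a truth assignment $\theta$ to the temporal literals over $X$, the reduct $\Phi[\theta]$ results from $\Phi$ by removing satisfied clauses and falsified literals.

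\begin{definition}[Backdoors]
A set $X$ of variables is a \emph{strong $(\cC,\cO)$-backdoor} of $\Psi\land\all\Phi$ if every such reduct $\Phi[\theta]$ has only clauses from $\cC$ and operators from $\cO$.
\end{definition}

Equivalently, deleting the literals over $X$ from any clause leaves a clause from $\cC$ with operators from $\cO$. In \cite{MORS} only \emph{consistent} assignments $\theta$ are considered. This makes no difference to our results on evaluation: the reductions work for all $\theta$, and the algorithms use only those $\theta$ that occur at a world of some interpretation. We study the following two problems.

\begin{description}
\item[Problem:] $\Eval{\cO}{\cC}$.
\item[Input:] A formula $\phi$ and a strong $(\cC,\cO)$-backdoor $X$ of $\phi$.
\item[Parameter:] $|X|$.
\item[Question:] Does $\phi$ have a model?
\end{description}

\begin{description}
\item[Problem:] $\Detect{\cO}{\cC}$.
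\item[Input:] A formula $\phi$ and $k\in\N$.
\item[Parameter:] $k$.
\item[Task:] Return a strong $(\cC,\cO)$-backdoor with at most $k$ variables, or report that there is none.
\end{description}

\section{Backdoor set detection}

Detection is tractable throughout, by the bounded search tree familiar from the propositional case \cite{GS}.

\begin{theorem}\label{thm:detect}
For every logic and all $\cC$ and $\cO$, $\Detect{\cO}{\cC}$ is in $\FPT$.
\end{theorem}
\begin{proof}
By Dickson's lemma there are finitely many minimal types outside $\cC$. So there is a constant $b\ge1$ such that every clause outside $\cC$ has a subclause outside $\cC$ with at most $b$ literals. Start with $X=\emptyset$. If $X$ is not a backdoor, then the literals of some clause that are not over $X$ include either such a subclause or a literal with an operator outside $\cO$. Every backdoor containing $X$ contains a further variable of these at most $b$ literals. We branch on this variable. The search tree has constant degree and depth at most $k$.\qed
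\end{proof}

\section{Backdoor set evaluation}

We begin with the condition that separates the easy from the hard cases.

\begin{definition}[Tame operators]\label{def:tame}
A set $\cO$ of operators on $\Z$ is \emph{tame} if there are $m\ge1$ and $h\in\Z$ with the following property. For each $O\in\cO$, the statement $t\in O(Y_1,\dots,Y_r)$ is either always false or equivalent to a finite, possibly empty, conjunction of statements of these forms, where $\rho$ ranges over $\Z$:
\begin{itemize}
\item[(T1)] $Y_i$ contains $t$;
\item[(T2)] $Y_i$ contains $t+\rho+m\Z$;
\item[(T3)] $Y_i$ contains all sufficiently large elements of $t+\rho+m\Z$, or the same statement with ``small'' in place of ``large'';
\item[(T4)] $Y_i$ contains $(t+h+m\Z)\setminus\{t+h\}$.
\end{itemize}
\end{definition}

Note that $h$ is the same for all operators in $\cO$.

\begin{theorem}\label{thm:main}
Consider a regular logic, a set $\cO$ of its operators with $\all\in\cO$, and a clause class $\cC\supseteq\IMP$. If $\cC\subseteq\HORN$ and $\cO$ is tame, then $\Eval{\cO}{\cC}$ is in $\FPT$. Otherwise it is $\paraNP$-hard, even for formulas that use only operators from $\cO$. Tameness is decidable from the MSO definitions of the operators.
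\end{theorem}

We prove the upper bound in Sections~\ref{sec:few} and~\ref{sec:tame}, and the lower bounds in Sections~\ref{sec:nondist} and~\ref{sec:dist}. Section~\ref{sec:tense} then turns to other flows of time.

\subsection{Models with few assignments}\label{sec:few}

The two lemmas in this subsection hold in every logic. In all algorithms we assume that the variables of $\Psi$ lie in $X$. This costs one new backdoor variable $s$: replace $\Psi$ by $s$ and add $s\to v$ for each variable $v$ of $\Psi$.

The \emph{width} of a model is the number of different truth assignments to the variables that occur at its worlds.

\begin{lemma}\label{lem:width}
Suppose that satisfiability is decidable and that the operators in $\cO$ are distributive. Suppose also that, for some computable $f$, every satisfiable instance $(\phi,X)$ of $\Eval{\cO}{\HORN}$ has a model of width at most $f(|X|)$. Then $\Eval{\cO}{\HORN}$ is in $\FPT$.
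\end{lemma}
\begin{proof}
Let $N=f(|X|)$. Consider a frame that is partitioned into possibly empty sets $P_1,\dots,P_N$, and write $P_I=\bigcup_{i\in I}P_i$. The \emph{profile} of a world $t$ records the index of its part and, for all $O\in\cA$ and $I_1,\dots,I_r\subseteq\{1,\dots,N\}$, whether $t\in O(P_{I_1},\dots,P_{I_r})$. A set $\Pi$ of profiles is \emph{realisable} if it is exactly the set of profiles in some partitioned frame. Using $\all$, realisability is expressed by a formula that depends only on $\Pi$. So we can list the realisable sets in time depending only on $N$.

It suffices to look for a model in which every variable has a value $P_I$. We branch on a realisable $\Pi$ and on the index set $I$ of every variable in $X$. Each profile $\tau\in\Pi$ now determines an assignment $\theta_\tau$ to the literals over $X$. We discard the branch if no $\theta_\tau$ satisfies $\Psi$.

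For each variable outside $X$, introduce $N$ propositional variables that describe its index set. At worlds of profile $\tau$, the truth value of a temporal literal of $\Phi[\theta_\tau]$ is a Boolean function of $O(N)$ of these variables, and this function can be read off from $\tau$. By distributivity it commutes with conjunction. It is therefore constantly false or a possibly empty conjunction of variables. Substituting these functions into the Horn formula $\Phi[\theta_\tau]$, and splitting conjunctions in conclusions, gives a propositional Horn formula. The branch contains a model exactly if the conjunction of these formulas over all $\tau\in\Pi$ is satisfiable. This can be tested in linear time \cite{DG}.\qed
\end{proof}

To reduce the width we merge worlds. In a given model, let $[t]$ be the set of worlds that agree with $t$ on all temporal literals over $X$. A \emph{filter} on $W$ is a family of subsets that contains $W$, does not contain $\emptyset$, and is closed under supersets and finite intersections.

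\begin{lemma}\label{lem:merge}
Let $X$ be a strong $(\HORN,\cO)$-backdoor of $\phi$, and fix a model of $\phi$. For each world $t$ let $\cG_t$ be a filter containing $[t]$, and put $Y^\circ=\{t\mid Y\in\cG_t\}$. Suppose that
\[
O(Y_1^\circ,\dots,Y_r^\circ)=O(Y_1,\dots,Y_r)^\circ
\]
for all $O\in\cO$ and all $Y_1,\dots,Y_r\subseteq W$. Then replacing the value $Y$ of every variable by $Y^\circ$ gives a model of $\phi$. Its width is at most the number of different filters $\cG_t$.
\end{lemma}
\begin{proof}
If $Y$ is a union of sets $[t]$, then $Y^\circ=Y$. So the variables in $X$ keep their values, and hence so do $\Psi$ and all literals over $X$.

Fix a world $t$, and let $\theta$ be its assignment to the literals over $X$. A clause of $\Phi[\theta]$ has the form $\lambda_1\land\dots\land\lambda_n\to\lambda_0$, where $\lambda_0$ may be the constant false. If $Y_i$ is the old value of $\lambda_i$, then $Y_i^\circ$ is its new value. The clause held throughout $[t]$, so $[t]\cap Y_1\cap\dots\cap Y_n\subseteq Y_0$. Thus $Y_1,\dots,Y_n\in\cG_t$ implies $Y_0\in\cG_t$, and the clause still holds at $t$. Finally, the new assignment at $t$ depends only on $\cG_t$.\qed
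\end{proof}

\subsection{Tame operators}\label{sec:tame}

The main difficulty comes from (T4), which can react to a single moment at which a variable is false. We therefore keep a bounded set of exceptional moments apart while merging the others.

\begin{lemma}\label{lem:tame}
In a regular logic, $\Eval{\cO}{\HORN}$ is in $\FPT$ for every tame $\cO$.
\end{lemma}
\begin{proof}
Let $m$ and $h$ be as in Definition~\ref{def:tame}. Tame operators are distributive, so by Lemma~\ref{lem:width} it suffices to bound the width. Fix a model, and call the sets $C_t=[t]\cap(t+m\Z)$ \emph{cells}. Their number $c$ is bounded by a computable function of $|X|$.

Start with $S=\emptyset$. While some cell outside $S$ has at most $|S|+1$ elements, add it to $S$. In the end $|S|<2^c$, and each cell outside $S$ has at least $|S|+2$ elements. Choose a finite interval $J$ that contains $S$, $S-h$, $S+h$, at least $|S|+2$ elements of each cell outside $S$, and the maximum and minimum of each cell whenever these exist. We define the filters as follows.
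\begin{itemize}
\item[(G1)] For $t\in S\cup(S-h)$, let $\cG_t$ consist of the sets containing $t$.
\item[(G2)] For all other $t\in J$, let $\cG_t$ consist of the supersets of $\{t\}\cup(C_t\setminus(S+h))$.
\item[(G3)] For $t$ to the right (left) of $J$, let $\cG_t$ consist of the sets containing all sufficiently large (small) elements of $C_t$.
\end{itemize}
By the choice of $J$, each $\cG_t$ is a filter containing $C_t$. There are at most $3|S|+3c$ different ones.

Let $K$ be a residue class modulo $m$, and let $q\in K$. We claim that
\begin{equation}\label{eq:hole}
K\setminus\{q\}\subseteq Y^\circ\iff
\begin{cases}
K\setminus\{q\}\subseteq Y&\text{if }q\in S\cup(S+h),\\
K\subseteq Y&\text{otherwise.}
\end{cases}
\end{equation}
For the direction from right to left, let $t\in K\setminus\{q\}$. Then $K\in\cG_t$. If $q\in S\cup(S+h)$, then also $\Z\setminus\{q\}\in\cG_t$, because the cell in (G2) is disjoint from $S$. In both cases $Y\in\cG_t$.

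For the other direction, let $u$ belong to the set that is claimed to lie in $Y$. If $u\in S\cup(S+h)$, then $u\neq q$, so $Y\in\cG_u$. As $u\in J$, every member of $\cG_u$ contains $u$. If $u\notin S\cup(S+h)$, then $C_u\cap J$ has at least two elements outside $S\cup(S-h)$. One of them, say $t$, differs from $q$. Then $Y\in\cG_t$, and $u\in Y$ by (G2). This proves \eqref{eq:hole}.

The map $Y\mapsto Y^\circ$ commutes with finite intersections and fixes all $m$-periodic sets. To apply Lemma~\ref{lem:merge}, it thus remains to show $\Box(Y^\circ)=(\Box Y)^\circ$ for each unary operator $\Box$ given by one of (T1)--(T4). For (T1) this is trivial.

For (T2) and (T3) the set $\Box Y$ is $m$-periodic, so we need $\Box(Y^\circ)=\Box Y$. Clearly $K\subseteq Y$ implies $K\subseteq Y^\circ$, and \eqref{eq:hole} with any $q\notin S\cup(S+h)$ gives the converse. This settles (T2). By (G3), $Y^\circ$ contains all large elements of $K$ exactly if $Y$ contains all large elements of each cell in $K$. As there are finitely many cells, this means that $Y$ contains all large elements of $K$. Together with the mirror argument, this settles (T3).

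For (T4), fix $t$ and put $q=t+h$ and $K=q+m\Z$. If $t\in S\cup(S-h)$, then $q\in S\cup(S+h)$. By \eqref{eq:hole} and (G1), both $t\in\Box(Y^\circ)$ and $t\in(\Box Y)^\circ$ are then equivalent to $t\in\Box Y$. For all other $t$, \eqref{eq:hole} says that $t\in\Box(Y^\circ)$ is equivalent to $K\subseteq Y$. If $K\subseteq Y$, then $C_t\subseteq\Box Y$, and so $\Box Y\in\cG_t$. Conversely, every member of $\cG_t$ contains two elements of $C_t$, and if $\Box Y$ holds at two elements of $C_t$, then $K\subseteq Y$.\qed
\end{proof}

Together with Theorem~\ref{thm:detect} we obtain an algorithm that applies in particular to full LTL.

\begin{corollary}\label{cor:full}
In every regular logic, and for every tame $\cO$, satisfiability is in $\FPT$ when parameterised by the size of a smallest strong $(\HORN,\cO)$-backdoor.
\end{corollary}

\subsection{Non-Horn clauses and non-distributive operators}\label{sec:nondist}

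In this subsection and the next, the logic is regular and all formulas use only operators from $\cO$. We reduce from 3SAT. Equivalences and case distinctions stand for the evident clauses.

A variable $v$ is \emph{rigid} if the formula contains the clause $v\to\all v$, so that $v$ is true everywhere or nowhere. A \emph{selector of order $n$} is a formula with rigid variables $v_1,\bar v_1,\dots,v_n,\bar v_n$ such that
\begin{itemize}
\item[(S1)] every model satisfies $v_j\lor\bar v_j$ for all $j$, and
\item[(S2)] for each $\alpha\in\{0,1\}^n$, some model has $v_j=\alpha_j$ and $\bar v_j=1-\alpha_j$ for all $j$.
\end{itemize}

\begin{lemma}\label{lem:selector}
Let $\cC\supseteq\IMP$. Suppose that a selector of order $n$ can be built in time polynomial in $n$, together with a set of at most $k$ variables that is a strong $(\cC,\cO)$-backdoor once Horn clauses over rigid variables are disregarded. Then $\Eval{\cO}{\cC}$ is $\NP$-hard for backdoors of size at most $k+1$.
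\end{lemma}
\begin{proof}
Let $\psi$ be a 3CNF formula with $n$ variables, and let $v_j$ and $\bar v_j$ represent the two values of its $j$-th variable. For each clause of $\psi$, add to the selector the negative clause that forbids its falsifying values. By (S1) and (S2) the result is satisfiable exactly if $\psi$ is.

It remains to remove the Horn clauses over rigid variables. With fresh rigid variables, split them into clauses from $\IMP$ and clauses $u\land v\to w$. Add one variable $b$ to the backdoor, and replace each clause of the second kind by
\[
b\land u\to z,\qquad \lnot b\land v\to z,\qquad \all z\to w,
\]
where $z$ is fresh. The reducts of these clauses are in $\IMP$, and the clauses imply $u\land v\to w$. Conversely, a model of the old formula extends to the new one by $b=\{0\}$ and $z=(u\cap b)\cup(v\setminus b)$.\qed
\end{proof}

\begin{corollary}\label{cor:nonhorn}
If $\IMP\subseteq\cC\not\subseteq\HORN$, then $\Eval{\cO}{\cC}$ is $\NP$-hard for backdoors of size one.
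\end{corollary}
\begin{proof}
The class contains the type $(0,2)$, and the clauses $v_j\lor\bar v_j$ over rigid variables form a selector.\qed
\end{proof}

An operator that is not distributive supplies the missing disjunction by itself.

\begin{lemma}\label{lem:nondist}
If some $O\in\cO$ is not distributive, then $\Eval{\cO}{\IMP}$ is $\paraNP$-hard.
\end{lemma}
\begin{proof}
There are tuples $\mathbf A,\mathbf A'$ of sets and a moment at which the truth values $\beta$, $\beta'$, $\mu$ of $O(\mathbf A)$, $O(\mathbf A')$, $O(\mathbf A\cap\mathbf A')$ satisfy $\mu\neq\beta\land\beta'$. The backdoor consists of a variable $s$ and three tuples $\mathbf a,\mathbf a',\mathbf c$. We put $\Psi=s$ and require $c_i\leftrightarrow a_i\land a_i'$ for all $i$. We also require that $O(\mathbf a)$, $O(\mathbf a')$, $O(\mathbf c)$ have the values $\beta$, $\beta'$, $\mu$ wherever $s$ holds. These conditions are satisfiable.

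A gadget has fresh rigid variables $u,u',y$, a fresh tuple $\mathbf z$, and these clauses:
\begin{itemize}
\item[(C1)] $\lnot u\lor\lnot u'$;
\item[(C2)] $z_i$ equals $0$, $u$, $u'$, or $1$ according as $a_ia_i'$ is $00$, $10$, $01$, or $11$;
\item[(C3)] $s\to(y\leftrightarrow O(\mathbf z))$.
\end{itemize}
The reducts of (C2) and (C3) are in $\IMP$. For $uu'=10$, $01$, $00$ the tuple $\mathbf z$ equals $\mathbf a$, $\mathbf a'$, $\mathbf c$, respectively. So, given any values of the backdoor variables that meet our conditions, the possible values of $(u,u',y)$ are exactly
\[
(1,0,\beta),\qquad(0,1,\beta'),\qquad(0,0,\mu).
\]
If $\beta=\beta'$, then $\mu\neq\beta$, and a unit clause fixing $y=\beta$ makes $u$ and $u'$ complementary. Otherwise we may assume $\beta=1$ and $\beta'=0$. Then $\mu=1$, and $y$ and $u'$ are complementary. In each case both values remain possible. Hence $n$ gadgets sharing the backdoor form a selector, and Lemma~\ref{lem:selector} applies.\qed
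\end{proof}

\subsection{Distributive operators that are not tame}\label{sec:dist}

Let $O$ be a distributive regular operator that is not constantly empty. It is monotone and commutes with translations, so $O(\Z,\dots,\Z)=\Z$. We have $O(Y_1,\dots,Y_r)=\bigcap_i\Box_iY_i$, where $\Box_iY$ results from putting $Y$ in place $i$ and $\Z$ in all other places. We call the $\Box_i$ the \emph{components} of $O$. They can be used in formulas by means of a variable that a unit clause makes true everywhere. The \emph{scope} of a component $\Box$ is
\[
D=\{d\in\Z\mid 0\notin\Box(\Z\setminus\{d\})\}.
\]
We first describe all components.

\begin{lemma}\label{lem:structure}
For every component $\Box$ with scope $D$ there are periodic sets $L^+$ and $L^-$ such that $t\in\Box(\Z\setminus F)$ holds exactly if
\begin{equation}\label{eq:structure}
\begin{gathered}
F\cap(t+D)=\emptyset,\qquad F\cap(t+L^+)\text{ is bounded above},\\
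\text{and}\quad F\cap(t+L^-)\text{ is bounded below}.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
We may take $t=0$. The family $\cI=\{F\mid0\in\Box(\Z\setminus F)\}$ contains $\emptyset$ and is closed under subsets and finite unions. Its members are disjoint from $D$, and it contains every finite set disjoint from $D$. Let $\cI^+$ consist of the subsets of $\N$ that belong to $\cI$ after removing finitely many elements, and define $\cI^-$ in the same way for $-\N$. Then $F\in\cI$ exactly if $F\cap D=\emptyset$, $F\cap\N\in\cI^+$, and $F\cap(-\N)\in\cI^-$. By symmetry it suffices to describe $\cI^+$.

Take a Büchi automaton for the characteristic words of the members of $\cI^+$. Choose $m\ge1$ such that the words $0^m$ and $0^{2m}$ connect the same pairs of states, and also the same pairs by a run through an accepting state. Let $\rho\ge m$, and let $M\ge2m$ be a multiple of $m$. The progression $\rho+M\N$ has the word $0^\rho(10^{M-1})^\omega$, so its membership in $\cI^+$ depends only on $\rho$ modulo $m$. Let $L^+$ be the union of the residue classes whose progressions are not in $\cI^+$.

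Up to finitely many elements, an ultimately periodic $F\subseteq\N$ is a finite union of such progressions. So it lies in $\cI^+$ exactly if $F\cap L^+$ is finite. Both conditions are MSO-definable, and hence they agree for all $F\subseteq\N$.\qed
\end{proof}

A component is \emph{directed} if there are $d\in D\setminus\{0\}$ and $M\ge1$ such that $(1-jM)d\notin D$ for all $j\ge1$. Examples are \emph{next}, $\BoxF$, and $\BoxP$.

\begin{lemma}\label{lem:undirected}
A component is undirected exactly if there is a periodic set $E$ such that $D\setminus E\subseteq\{0\}$ and $E\setminus D$ is finite.
\end{lemma}
\begin{proof}
Suppose that $E$ exists, and let $d\in D\setminus\{0\}$ and $M\ge1$. Then $(1-jM)d\in D$ whenever $j$ is a large multiple of a period of $E$.

Conversely, let the component be undirected. The definable set $D$ agrees with $m$-periodic sets $E^+$ and $E^-$ far to the right and far to the left, for some $m$. Let $M$ be a large multiple of $m$. For each positive $d\in D$, some $(1-jM)d$ with $j\ge1$ lies in $D$. This number lies far to the left and is congruent to $d$ modulo $m$, so $d\in E^-$. In particular $E^+\subseteq E^-$. Symmetrically, the negative elements of $D$ lie in $E^+$, and $E^-\subseteq E^+$. Take $E=E^+=E^-$.\qed
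\end{proof}

The set $E$ is unique. We call the elements of $H=E\setminus D$ the \emph{holes} of the component.

\begin{lemma}\label{lem:criterion}
A finite set $\cO$ of regular operators is tame exactly if its operators are distributive, all their components are undirected, and at most one integer occurs as a hole. This is decidable.
\end{lemma}
\begin{proof}
If $\cO$ is tame, then its operators are distributive. Every scope is a union of sets among $\{0\}$, the residue classes modulo $m$, and $(h+m\Z)\setminus\{h\}$. So every component is undirected, and $h$ is the only possible hole.

Conversely, let $m$ be a common period of all the sets $E$, $L^+$, $L^-$, and let $h$ be the hole, or $0$ if there is none. By Lemma~\ref{lem:undirected}, every scope is a union of the kind just described. So the first condition of \eqref{eq:structure} is a conjunction of statements (T1), (T2), and (T4). The other two are conjunctions of statements (T3).

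Distributivity is an MSO sentence. The remaining conditions can be read off from the ultimately periodic descriptions of the scopes.\qed
\end{proof}

Two cases are left: a directed component, and two different holes. In the first we store a truth assignment along a path.

\begin{lemma}\label{lem:directed}
If an operator in $\cO$ has a directed component $\Box$, then $\Eval{\cO}{\IMP}$ is $\paraNP$-hard.
\end{lemma}
\begin{proof}
Let $d$ and $M$ witness that $\Box$ is directed. Let $\psi$ be a 3CNF formula with variables $1,\dots,n$ and without tautological clauses. The backdoor is $\{s,c,g_0,\dots,g_{M-1}\}$, and $\Psi=s$. For a partial assignment $\pi$, let $\gamma_i^\pi$ be $g_{i\bmod M}$, conjoined with $c$ if $\pi(i)=1$ and with $\lnot c$ if $\pi(i)=0$. Consider the equivalences
\[
q_n^\pi\leftrightarrow\lnot\gamma_n^\pi,\qquad
q_i^\pi\leftrightarrow(\gamma_i^\pi\to\Box q_{i+1}^\pi)\quad(1\le i<n).
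\]
The formula contains
\begin{itemize}
\item[(C1)] these equivalences for the empty assignment, and $s\to\lnot q_1^\emptyset$;
\item[(C2)] for each clause of $\psi$, these equivalences for the assignment $\pi$ of its variables that falsifies it, and $s\to q_1^\pi$.
\end{itemize}
All reducts are in $\IMP$.

Suppose first that the formula has a model. The equivalences define sets $q_i^\pi$ in this model for every $\pi$. By distributivity and downward induction on $i$, the set $q_i^\pi$ is the intersection of the sets $q_i^\alpha$ over all total $\alpha$ extending $\pi$. Here we use that $\gamma_i^\alpha$ depends only on $\alpha(i)$, and $q_{i+1}^\alpha$ only on the later values. At a moment where $s$ holds, (C1) therefore gives a total $\alpha$ for which $q_1^\alpha$ is false. By (C2), $\alpha$ falsifies no clause of $\psi$.

Now let $\alpha$ satisfy $\psi$. Put $s=\{d\}$, $c=\{id\mid\alpha(i)=1\}$, and $g_\rho=\{id\mid1\le i\le n,\ i\equiv\rho\pmod M\}$. Define the $q_i^\pi$ by the equivalences. They are cofinite, so only the first condition of \eqref{eq:structure} matters. Hence $q_1^\pi$ is false at $d$ exactly if there are $j_1=1,j_2,\dots,j_n\in\{1,\dots,n\}$ such that each $\gamma_i^\pi$ holds at $j_id$ and each $(j_{i+1}-j_i)d$ lies in $D$. The differences $j_{i+1}-j_i$ are then congruent to $1$ modulo $M$, so they are positive by the choice of $d$ and $M$. This forces $j_i=i$. Thus $q_1^\pi$ is false at $d$ exactly if $\alpha$ extends $\pi$, and (C1) and (C2) hold.\qed
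\end{proof}

No clause in this reduction uses $\all$. So it also applies to the fragments with only $\BoxF$ or only $\BoxP$, which were left open in \cite{MORS}.

With two different holes we can move a single moment by their difference. For this we need a colouring that resembles the residues modulo $M$. The operators may be unable to define these residues, but the following weaker property will suffice.

\begin{lemma}\label{lem:colour}
Let $\Box$ be an undirected component. Then $E$ has a period $m$ such that for every positive multiple $M$ of $m$ there is a formula, with empty $\Psi$ and with variables including $g_0,\dots,g_{M-1}$, that has the following properties.
\begin{itemize}
\item[(a)] The values $g_i=i+M\Z$ extend to a model.
\item[(b)] In every model the $g_i$ partition $\Z$, and for $t\in g_i$ and $u\in g_j$ we have $u-t\in E$ exactly if $j-i\in E$.
\end{itemize}
\end{lemma}
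\begin{proof}
As $E\setminus D$ is finite, we may enlarge $L^+$ and $L^-$ in \eqref{eq:structure} so that both contain $E$. Let $m$ be the least common period of $E$, $L^+$, and $L^-$. Let $\Delta$ be the symmetric difference of $D$ and $E$, and put $e=|\Delta|$.

Say that $t$ \emph{avoids} $F$ if \eqref{eq:structure} holds, and that $t$ \emph{periodically avoids} $F$ if it holds with $E$ in place of $D$. The second relation depends only on $t$ modulo $m$. The two agree unless $F$ meets $t+\Delta$.

A \emph{jury} consists of $4e+1$ pairwise disjoint non-empty sets such that every moment avoids at most $e$ or more than $3e$ of them. Its \emph{verdict} is the set of moments of the second kind. At any moment the two relations differ on at most $e$ members. So the verdict is the set of moments that periodically avoid more than $2e$ members. In particular, every verdict is $m$-periodic.

For each residue $\rho$ modulo $m$, choose three families of $4e+1$ pairwise disjoint subsets of $\rho+m\Z$. The first consists of singletons, the second of infinite sets bounded below, and the third of infinite sets bounded above. A moment $t$ periodically avoids a member of these families exactly if $\rho-t$ lies outside $E$, $L^+$, or $L^-$, respectively. So the families are juries, and these conditions describe their verdicts. We call them the \emph{intended} juries. By the minimality of $m$, two moments lie in the same intended verdicts only if they are congruent modulo $m$.

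The formula has variables for three families for each $\rho$, for their verdicts, and for sets $z_0,\dots,z_{m-1}$. Using $\Box$, $\all$, and auxiliary variables, it states:
\begin{itemize}
\item[(C1)] each family is a jury with the given verdict;
\item[(C2)] $z_\rho$ consists of the moments that lie in exactly those verdicts whose intended counterparts contain $\rho$;
\item[(C3)] the members of the first family for $\rho$ are subsets of $z_\rho$;
\item[(C4)] the $g_i$ partition $\Z$, and $g_i\subseteq z_{i\bmod m}$.
\end{itemize}
The intended juries give (a).

In any model the $z_\rho$ are $m$ pairwise disjoint, non-empty, $m$-periodic sets. So they are the residue classes modulo $m$ in some order. Let $t\in z_\rho$ and $\sigma-\rho\notin E$. By (C2), $t$ lies in the verdict of the first family for $\sigma$, so it periodically avoids one of its members. By (C3), the residue class $z_\sigma$ is therefore disjoint from $t+E$. The number of such residues $\sigma$ equals the number of residue classes outside $t+E$. Hence all other $z_\sigma$ lie inside $t+E$. With (C4) this gives (b).\qed
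\end{proof}

\begin{lemma}\label{lem:holes}
Suppose that undirected components $\Box$ and $\Box'$ of operators in $\cO$, possibly the same, have holes $h$ and $h'$ with $h\neq h'$. Then $\Eval{\cO}{\IMP}$ is $\paraNP$-hard.
\end{lemma}
\begin{proof}
Write $D,E,H$ and $D',E',H'$ for the sets belonging to the two components. Choose $M$ suitable for both in Lemma~\ref{lem:colour} and larger than the diameters of $H$ and $H'$. Conjoin the two formulas from that lemma so that they share only the $g_i$. The backdoor consists of all their variables and one more variable $c$. Indices of the $g_i$ are read modulo $M$, and the moments in $g_i$ have \emph{colour} $i$. The colouring in Lemma~\ref{lem:colour}(a) is the \emph{intended} one. We use two gadgets, all of whose reducts are in $\IMP$.

The gadget $\mathsf A(\Box,P,p)$, for a variable $P$ and an integer $p$, has fresh variables $Q$ and $Q_a$ for $a\in H$, and these clauses:
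\begin{itemize}
\item[(A1)] $P\to g_p$ and $P\to\Box Q$;
\item[(A2)] $g_j\to Q$ for every colour $j$ that is not of the form $p+a$ with $a\in H$;
\item[(A3)] $Q_a\leftrightarrow(Q\lor\lnot g_{p+a})$ and $\lnot\all Q_a$ for all $a\in H$.
\end{itemize}
Under the intended colouring it is satisfied by $P=\{p\}$, $Q=\Z\setminus(p+H)$, and $Q_a=\Z\setminus\{p+a\}$.

Consider any model, and suppose $t\in P$. If $u\notin Q$, then $u-t\notin D$ by (A1), and $u-t\in E$ by (A1), (A2), and Lemma~\ref{lem:colour}(b). So $Q$ can fail only on $t+H$. By (A3) it fails at moments of $|H|$ different colours. Thus it fails exactly on $t+H$, which determines $t$. We conclude that $|P|\le1$ in every model. Moreover, if $P\neq\emptyset$, then each $Q_a$ fails at exactly one moment, and that moment has colour $p+a$.

The gadget $\mathsf B(Q,q)$, for a variable $Q$ and an integer $q$, has fresh variables $R_a$ for $a\in H'$, and consists of
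\begin{itemize}
\item[(B1)] $g_{q-a}\land\Box'Q\to R_a$ for all $a\in H'$;
\item[(B2)] $g_i\to\lnot\Box'Q$ for every colour $i$ with $q-i\in E'$ that does not occur in (B1);
\item[(B3)] the gadgets $\mathsf A(\Box',R_a,q-a)$ for all $a\in H'$.
\end{itemize}
If $Q=\Z\setminus\{q\}$, then $\Box'Q$ holds at $t$ exactly if $q-t\notin D'$. Under the intended colouring the gadget is then satisfied with $R_a=\{q-a\}$.

Consider any model in which $Q$ fails at exactly one moment $u$, of colour $q$. Each of the $|H'|$ moments in $u-H'$ satisfies $\Box'Q$. By Lemma~\ref{lem:colour}(b), it has a colour $i$ with $q-i\in E'$. So by (B1) and (B2) it lies in some $R_a$. By (B3), each of the $|H'|$ sets $R_a$ has at most one element. Hence all $R_a$ are non-empty.

We now chain the gadgets. Put $p_j=(j-1)(h-h')$, and let $\Psi=P_1$ for a fresh variable $P_1$. For $j=1,\dots,n-1$, add $\mathsf A(\Box,P_j,p_j)$, take its variable $Q_h$, add $\mathsf B(Q_h,p_j+h)$, and let $P_{j+1}$ be the variable $R_{h'}$ of the latter gadget. By induction, every $P_j$ is non-empty in every model. There is also a model with $P_j=\{p_j\}$ for all $j$.

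Finally, add rigid variables $v_j,\bar v_j$ and the clauses $c\land P_j\to v_j$ and $\lnot c\land P_j\to\bar v_j$. Property (S1) holds because $P_j$ is non-empty. Property (S2) holds because the $p_j$ are distinct and $c$ is otherwise unconstrained. So we have a selector, and Lemma~\ref{lem:selector} applies.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:tame}. If $\cC\not\subseteq\HORN$, then Corollary~\ref{cor:nonhorn} applies. If $\cO$ is not tame, then by Lemma~\ref{lem:criterion} one of Lemmas~\ref{lem:nondist}, \ref{lem:directed}, and~\ref{lem:holes} applies, and every backdoor into $\IMP$ is a backdoor into $\cC$. Decidability is part of Lemma~\ref{lem:criterion}.\qed
\end{proof}

\subsection{Arbitrary flows of time}\label{sec:tense}

We now allow any class of frames and take $\cO=\cA$. A logic is a \emph{tense logic} if it meets two conditions. First, every operator $\Box$ is unary and is given in each frame by a binary relation, where $t\in\Box Y$ means that all successors of $t$ lie in $Y$. Second, for every $\Box$ there is an operator $\Box^{-1}$ that is given in each frame by the converse relation. The operator $\all$ is its own converse. We write $\Diamond$ for $\lnot\Box\lnot$.

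Any $k$ sets of worlds in a frame generate an algebra under the Boolean operations and the operators. Let $N(k)\in\N\cup\{\infty\}$ be the supremum, over all frames and all such algebras, of the sizes of partitions of $W$ into non-empty members of the algebra. The logic is \emph{locally finite} if $N(k)$ is finite for every $k$. This property is also known as local tabularity \cite{SS}.

The next lemma shows that a backdoor with $k+1$ variables can encode $N(k)$ independent Boolean choices. Its construction depends on the list of operators, but not on the frames.

\begin{lemma}\label{lem:refine}
Fix a tense logic. From $k$ and a 3CNF formula $\psi$ with $n\le N(k)$ variables one can compute, in time polynomial in $k+|\psi|$, an equisatisfiable formula with a strong $(\HORN,\cA)$-backdoor of size $k+1$.
\end{lemma}
\begin{proof}
We first build a circuit whose gates compute sets of worlds by $\lnot$, $\land$, and the operators. Its inputs are $x_1,\dots,x_k,c$. Using $\all$, it can test whether a set is empty, with the result $W$ or $\emptyset$.

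At stage $j\le n$ the circuit has computed a partition of $W$ into possibly empty blocks $P_1,\dots,P_j$, starting from $P_1=W$. The \emph{splitters} of this stage are the $x_i$ and the sets $\Diamond P_l$, for all operators and all $l\le j$. For each block $P_i$ and each splitter $Q$, the circuit tests whether both $P_i\cap Q$ and $P_i\setminus Q$ are non-empty. For the first successful pair in a fixed order, it moves $P_i\cap Q$ into a new block $P_{j+1}$. If there is no such pair, it puts $P_{j+1}=\emptyset$. Each stage takes polynomially many gates.

Suppose that no test succeeds at stage $j$. Then the unions of blocks include the $x_i$ and are closed under every $\Diamond$, since $\Diamond$ distributes over unions. So the algebra generated by $x_1,\dots,x_k$ has at most $j$ atoms. All blocks belong to this algebra. It follows that
\begin{equation}\label{eq:blocks}
\text{the blocks of stage $n$ can all be non-empty}\iff n\le N(k).
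\end{equation}
The output gate $\omega$ evaluates $\psi$ on the $n$ bits ``$P_i$ meets $c$'' of stage $n$. If $\omega=W$ in some interpretation, then $\psi$ is satisfiable. Conversely, if $\psi$ is satisfiable, then we choose the frame and the $x_i$ by \eqref{eq:blocks}, and let $c$ be the appropriate union of blocks. This gives $\omega=W$.

We turn the circuit into clauses by the usual dual-rail encoding. Each gate $\gamma$ gets two fresh variables $\gamma^+$ and $\gamma^-$, with these clauses:
\begin{itemize}
\item[(C1)] for an input $x$: $x\to x^+$ and $\lnot x\to x^-$;
\item[(C2)] for $\gamma=\lnot\alpha$: $\alpha^-\to\gamma^+$ and $\alpha^+\to\gamma^-$;
\item[(C3)] for $\gamma=\alpha\land\beta$: $\alpha^+\land\beta^+\to\gamma^+$, $\alpha^-\to\gamma^-$, and $\beta^-\to\gamma^-$;
\item[(C4)] for $\gamma=\Box\alpha$: $\Box\alpha^+\to\gamma^+$ and $\alpha^-\to\Box^{-1}\gamma^-$.
\end{itemize}
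By induction, in every model $\gamma^+$ contains the value of $\gamma$ and $\gamma^-$ contains its complement. The exact values and their complements satisfy all clauses. So after adding the clause $\lnot\omega^-$, the formula is satisfiable exactly if $\omega=W$ in some interpretation. The $k+1$ inputs form a strong Horn backdoor.\qed
\end{proof}

\begin{theorem}\label{thm:tense}
Consider a tense logic with operators $\cA\ni\all$. If it is not locally finite, then $\Eval{\cA}{\HORN}$ is $\paraNP$-hard. If it is locally finite and its satisfiability problem is decidable, then $\Eval{\cA}{\HORN}$ is in $\FPT$.
\end{theorem}
\begin{proof}
If $N(k)=\infty$ for some $k$, then Lemma~\ref{lem:refine} gives $\NP$-hardness for backdoors of size $k+1$.

Now let the logic be locally finite and decidable. The left-hand side of \eqref{eq:blocks} is a satisfiability question, so the function $N$ is computable. Take a model of an instance $(\phi,X)$. The algebra generated by the variables in $X$ is finite, with at most $N(|X|)$ atoms. Let $\cG_t$ consist of the supersets of the atom containing $t$. Then $[t]\in\cG_t$, and $Y^\circ$ is the largest member of the algebra that is contained in $Y$. For every member $A$ of the algebra, $\Diamond^{-1}A$ is a member too, and so
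\[
A\subseteq\Box Y\iff\Diamond^{-1}A\subseteq Y\iff\Diamond^{-1}A\subseteq Y^\circ\iff A\subseteq\Box(Y^\circ).
\]
As $\Box(Y^\circ)$ belongs to the algebra, we get $(\Box Y)^\circ=\Box(Y^\circ)$. Lemma~\ref{lem:merge} gives a model of width at most $N(|X|)$. Boxes are distributive, so Lemma~\ref{lem:width} applies.\qed
\end{proof}

Decidability is necessary for membership in $\FPT$, because the set of all variables is always a backdoor. The converses cannot be dropped from the hardness statement unless $\mathsf P=\NP$. Indeed, the tame operator \emph{at every moment except possibly the next one} maps $\Z\setminus\{t\}$ to $\{t-1\}$, so one singleton generates an infinite algebra.

As an application we consider branching time.

\begin{corollary}\label{cor:trees}
Let $\cA$ consist of $\all$, \emph{at all descendants}, and \emph{at all ancestors}, the last two in the strict sense. For each $d$, $\Eval{\cA}{\HORN}$ is in $\FPT$ over the class of all rooted trees of height at most $d$. It is $\paraNP$-hard over every class of rooted trees of unbounded height.
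\end{corollary}
\begin{proof}
Given $k$ sets, let the \emph{sort} of a node consist of its memberships in these sets and the set of sorts of its children. Group the nodes by the sequence of sorts on the path from the root. Unions of groups are closed under all three operators, and the number of groups is bounded in terms of $k$ and $d$. This gives local finiteness. A model can be pruned to one child of each sort at every node, so satisfiability is decidable.

If $x$ is a downward path with $n$ nodes and $\Diamond$ refers to descendants, then $x_1=x$ and $x_{i+1}=x\cap\Diamond x_i$ give $n$ strictly decreasing non-empty sets. So unbounded height implies $N(1)=\infty$.\qed
\end{proof}

The algorithm of \cite{MORS} for $\all$ alone runs in time $2^{2^{|X|}+O(|X|)}\cdot|\phi|^{O(1)}$. Its dependence on the parameter cannot be improved substantially.

\begin{corollary}\label{cor:eth}
Unless ETH fails, $\Eval{\{\all\}}{\HORN}$ over $\Z$ cannot be solved in time $2^{o(2^{|X|})}\cdot|\phi|^{O(1)}$.
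\end{corollary}
\begin{proof}
In the logic whose only operator is $\all$ we have $N(k)=2^k$. For $k=\lceil\log_2n\rceil$, Lemma~\ref{lem:refine} gives an instance with $2^{|X|}\le4n$. Such an algorithm would thus solve 3SAT in time $2^{o(n)}$.\qed
\end{proof}

\section{Conclusion}

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}\toprule
Logic & Clauses & Condition & Evaluation\\\midrule
regular & Horn & $\cO$ tame & $\FPT$ (Thm.~\ref{thm:main})\\
 & Horn & $\cO$ not tame & $\paraNP$-hard (Thm.~\ref{thm:main})\\
 & not Horn & none & $\paraNP$-hard (Cor.~\ref{cor:nonhorn})\\
tense & $\HORN$ & locally finite, decidable & $\FPT$ (Thm.~\ref{thm:tense})\\
 & $\HORN$ & not locally finite & $\paraNP$-hard (Thm.~\ref{thm:tense})\\\bottomrule
\end{tabular}
\medskip
\caption{The classification, assuming $\all\in\cO$. The first three rows range over the clause classes containing $\IMP$. Detection is always in $\FPT$ (Thm.~\ref{thm:detect}).}\label{tab:results}
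\end{table}

Table~\ref{tab:results} summarises the two dichotomies. In both, tractability has the same source. Horn clauses allow worlds to be merged until the number of different assignments depends only on the size of the backdoor. In every other case of the two classifications, a constant number of backdoor variables already gives $\NP$-hardness.

Our theorems do not cover target fragments without $\all$ or without implications, or fragments that restrict the signs with which an operator occurs. On the hard side we prove only $\paraNP$-hardness, and some of these problems are harder. A natural next step is to find a criterion for boxes without converses on arbitrary frames, where local finiteness no longer marks the boundary.

\end{document}
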